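# The Extragradient Method With CQ Technique for Fixed Point and Equilibrium Problems Has Worst-Case Complexity of Order $\varepsilon^{-4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case speed of the extragradient algorithm with CQ technique of Yao, Liou and Zhu, for $L$-Lipschitz pseudocontractions with $L\ge1$. For all admissible parameter sequences fixed in advance, the worst-case number of iterations needed to bring the residuals below $\varepsilon$ even once has exact order $\varepsilon^{-4}$. In contrast, $O(\varepsilon^{-2})$ iterations suffice for either problem alone, and for both together if the CQ step is deleted or its cut is deepened. For constant parameters, the lower bound already holds in the plane, and it persists in growing dimension when all earlier cuts are kept. The examples depend on $\varepsilon$.

2020 *Mathematics Subject Classification.* 47J25; 65K15; 90C60.

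*Keywords.* Fixed point, Equilibrium problem, CQ method, Shrinking projection method, Lower bound.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $T:C\to C$ and $f:C\times C\to\mathbb R$, we seek $p\in C$ with
$$Tp=p\quad\text{and}\quad f(p,y)\ge0,\ \ \forall y\in C. \tag{1}$$
The second condition is the equilibrium problem of Blum and Oettli [2], whose solution set is written $EP(f,C)$. We put $\Omega=Fix(T)\cap EP(f,C)$.

The CQ technique originates with Haugazeau [3]. In the form given by Nakajo and Takahashi [7], one step of an underlying method leads from $x_n$ to a point $u_n$, and then
$$\begin{cases}C_n=\{x\in C:\|u_n-x\|\le\|x_n-x\|\},\\ Q_n=\{x\in C:\langle x-x_n,x_n-x_0\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}[x_0].\end{cases} \tag{2}$$
The shrinking projection method of Takahashi, Takeuchi and Kubota [11] projects onto $C_0\cap\dots\cap C_n$ instead. If a solution lies within distance $R$ of $x_0$, both methods satisfy
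$$\sum_{n\ge0}\|x_n-u_n\|^2\le4R^2; \tag{3}$$
compare Bauschke and Combettes [1]. For a single nonexpansive operator, a residual below $\varepsilon$ therefore appears within $O(\varepsilon^{-2})$ iterations.

For problem (1), the point $u_n$ is usually obtained by composing two steps. Vuong, Strodiot and Nguyen [13] composed the extragradient step of Tran, Muu and Hien [12] with a step for a nonexpansive operator. Yao, Liou and Zhu [14] composed it with an Ishikawa step and proved strong convergence for Lipschitz pseudocontractive $T$ and pseudomonotone $f$. They gave no rate.

The closest lower bounds known to us are due to Pang [8]. He showed that the objective value in Haugazeau's method can converge at rate $1/n$ for two half-spaces, and arbitrarily slowly without a regularity assumption. Those examples measure the error relative to the solution. We know of no earlier example in which a method of type (2) with parameters bounded away from degeneracy needs more than order $\varepsilon^{-2}$ iterations to make the residuals small.

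The purpose of this paper is to find the best worst-case rate that can be added to the theorem of [14]. The two composed steps may nearly cancel, so (3) controls their separate residuals only at rate $n^{-1/4}$. We show that, for $L\ge1$, this loss occurs:

- in the plane, for all admissible constant parameters (Theorem 3.4);
- in growing dimension, for all admissible parameter sequences (Theorem 3.6);
- in growing dimension, for the shrinking projection version with constant parameters (Theorem 3.8).

These bounds apply to the best iterate and to every average of the iterates. The bifunctions are monotone, and for $L=1$ the operators are nonexpansive. A deeper cut restores the bound $O(\varepsilon^{-2})$ (Proposition 3.11).

## 2. Preliminaries

An operator $T$ is pseudocontractive exactly when $I-T$ is monotone. For $K>0$, an operator $F$ is $1/K$-cocoercive if
$$\langle Fx-Fx',x-x'\rangle\ge\tfrac1K\|Fx-Fx'\|^2$$
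for all $x,x'$ in its domain. This is equivalent to $I-\frac2KF$ being nonexpansive.

**Lemma 2.1** ([4]). *Let $T:C\to C$ be $L$-Lipschitz and pseudocontractive, and let $0<\alpha\le\beta<1$. If $x\in C$, $p\in Fix(T)$ and $z=(1-\alpha)x+\alpha T[(1-\beta)x+\beta Tx]$, then*
$$\|z-p\|^2\le\|x-p\|^2-\alpha\beta(1-2\beta-L^2\beta^2)\|x-Tx\|^2.$$

**Lemma 2.2** ([12]; [14, (26)]). *Let $f$ satisfy (A1)–(A5) of Section 3, and let $y_n,u_n$ be obtained from $z_n\in C$ as in Step 2 of Algorithm 3.1. Then, for $p\in EP(f,C)$,*
$$\|u_n-p\|^2\le\|z_n-p\|^2-(1-2\mu_1\tau_n)\|z_n-y_n\|^2-(1-2\mu_2\tau_n)\|y_n-u_n\|^2.$$

The next lemma is the usual optimality condition for a projection.

**Lemma 2.3.** *Let $x$ belong to the polyhedron $W=\{w:\langle g_i,w\rangle\ge c_i,\ 1\le i\le k\}$. If $x$ is a nonnegative combination of those $g_i$ for which $\langle g_i,x\rangle=c_i$, then $x=P_W[0]$.*

**Lemma 2.4** ([5]). *A $1/K$-cocoercive operator on a subset of a Euclidean space has a $1/K$-cocoercive extension to the whole space.*

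This is Kirszbraun's theorem applied to $I-\frac2KF$. Its use for building worst-case operators is standard in performance estimation; see [10].

## 3. Main results

We work under the hypotheses of [14]. The operator $T:C\to C$ is pseudocontractive and $L$-Lipschitz. We assume $L\ge1$ and write $K=L+1$. The bifunction satisfies the following, for given $\mu_1,\mu_2>0$ and all $x,y,z\in C$:

- (A1): $f(x,x)=0$;
- (A2): $f(x,y)\ge0$ implies $f(y,x)\le0$;
- (A3): $f$ is jointly weakly sequentially continuous;
- (A4): $f(x,\cdot)$ is convex and subdifferentiable;
- (A5): $f(x,y)+f(y,z)\ge f(x,z)-\mu_1\|x-y\|^2-\mu_2\|y-z\|^2$.

The parameter sequences are fixed in advance. They are called *admissible* if

- (C1): $0<\underline\tau\le\tau_n\le\overline\tau<\min\{\frac1{2\mu_1},\frac1{2\mu_2}\}$;
- (C2): $0<\underline\alpha<\alpha_n<\overline\alpha<\beta_n<\overline\beta<\frac1{\sqrt{1+L^2}+1}$.

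**Algorithm 3.1** ([14]). *Step 0.* Choose $x_0\in C$ and put $n=0$.

*Step 1.* Compute $z_n=(1-\alpha_n)x_n+\alpha_nT[(1-\beta_n)x_n+\beta_nTx_n]$.

*Step 2.* Compute
$$y_n=\arg\min_{x\in C}\Big\{f(z_n,x)+\frac{\|z_n-x\|^2}{2\tau_n}\Big\},\qquad u_n=\arg\min_{x\in C}\Big\{f(y_n,x)+\frac{\|z_n-x\|^2}{2\tau_n}\Big\}.$$

*Step 3.* Obtain $x_{n+1}$ from (2), increase $n$ by one, and go to Step 1.

Fix $R>0$. An *instance* consists of $H,C,T,f,x_0$ as above, with $\Omega\ne\emptyset$ and $\operatorname{dist}(x_0,\Omega)\le R$. Define
$$r_n=\max\{\|x_n-Tx_n\|,\|z_n-y_n\|\},\qquad N(\varepsilon)=\min\{n:r_n<\varepsilon\},$$
and
$$D_n=\alpha_n\beta_n(1-2\beta_n-L^2\beta_n^2)\|x_n-Tx_n\|^2+(1-2\mu_1\tau_n)\|z_n-y_n\|^2.$$
Let $\kappa$ be the infimum over $n$ of the two coefficients in $D_n$. Admissibility gives $\kappa>0$. By Lemmas 2.1 and 2.2,
$$\kappa r_n^2\le D_n\le\|x_n-p\|^2-\|u_n-p\|^2,\qquad\forall p\in\Omega. \tag{4}$$

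The upper bound is a quantitative form of the argument in [14, (32)–(33)].

**Theorem 3.2.** *For admissible parameters and every instance, Algorithm 3.1 satisfies $\sum_nr_n^4\le16R^4/\kappa^2$. Hence $N(\varepsilon)\le16R^4/(\kappa^2\varepsilon^4)$.*

*Proof.* Let $p=P_\Omega[x_0]$. By (4) and induction, $\Omega\subset C_n\cap Q_n$. From $p\in Q_n$ we get $\|x_n-p\|^2+\|x_n-x_0\|^2\le R^2$. From $x_{n+1}\in Q_n$ we get $\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2$. Therefore
$$\sum_n\|x_{n+1}-x_n\|^2\le R^2. \tag{5}$$
Since $x_{n+1}\in C_n$, we have $\|x_n-u_n\|\le2\|x_{n+1}-x_n\|$, which gives (3). By (4), $\kappa r_n^2\le2R\|x_n-u_n\|$. Squaring and summing completes the proof. □

We turn to lower bounds. We say that a run is *$\varepsilon$-stalled until time $N$* if all the points $x_n,z_n,y_n,u_n$ with $n\le N$ lie in one half-space on which $\|x-Tx\|\ge\varepsilon$. In that case $N(\varepsilon)>N$, and no convex combination of these points has fixed point residual below $\varepsilon$. The phrase "for small $\varepsilon$" refers to a threshold depending only on $L$, $R$ and the parameters.

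In every example, $C=H$ is finite-dimensional, $x_0=0$, and
$$f(x,y)=\varphi(y)-\varphi(x)$$
for a convex piecewise linear function $\varphi$. Then (A1)–(A5) hold for all $\mu_1,\mu_2>0$, the set $EP(f,C)$ consists of the minimizers of $\varphi$, and $y_n=u_n=\operatorname{prox}_{\tau_n\varphi}(z_n)$. With $g_n=u_n-x_n$, the sets in (2) become
$$C_n=\{x:\langle g_n,x-x_n\rangle\ge\tfrac12\|g_n\|^2\},\qquad Q_n=\{x:\langle x_n,x-x_n\rangle\ge0\}. \tag{6}$$

Write $H$ as an orthogonal sum $\mathbb Re\oplus\mathbb Re'\oplus V$, where $e,e'$ are unit vectors. Define an acute angle $\psi$, a unit vector $\nu$ and a half-space $\Pi$ by
$$\sin\psi=\frac{8\varepsilon}{KR},\qquad \nu=(\sin\psi)e+(\cos\psi)e',\qquad \Pi=\{x:\langle\nu,x\rangle\le3\varepsilon/K\}.$$
Let $P$ be the orthogonal projection onto $\nu^\perp$. Put
$$a_n=\alpha_n(1+\beta_n),\qquad\delta=\frac{8\varepsilon^2}{K^2R},\qquad\gamma_n=a_n\varepsilon\sin\psi=a_nK\delta.$$
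Condition (C2) gives $\beta_n<1/K\le1/2$. Hence
$$a_nK<\tfrac32,\qquad\underline\alpha K\delta<\gamma_n<\tfrac32\delta,\qquad\frac{R^2}{\delta^2}=\frac1{64}\Big(\frac{KR}\varepsilon\Big)^4. \tag{7}$$

The examples share one mechanism. Step 1 moves the point by order $\varepsilon$ along $\nu$, and Step 2 undoes all of this except for a displacement of order $\delta$. We arrange that the increments $x_{n+1}-x_n$ are mostly orthogonal to $x_n$ and of length $O(\delta)$. Covering a distance of order $R$ then takes order $R^2/\delta^2$ iterations.

**Lemma 3.3.** *Let $F:\nu^\perp\to\nu^\perp$ be $1/K$-cocoercive, and define*
$$Tx=x+\rho(\langle\nu,x\rangle)\nu-F(Px),\qquad\rho(t)=\min\{\varepsilon,\max\{4\varepsilon-Kt,0\}\}.$$

*(i) $T$ is $L$-Lipschitz and pseudocontractive, and $\|x-Tx\|\ge\varepsilon$ on $\Pi$.*

*(ii) If $\langle\nu,p\rangle\ge4\varepsilon/K$ and $F(Pp)=0$, then $Tp=p$.*

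*(iii) If $\langle\nu,x_n\rangle\le3\varepsilon/(2K)$ and $F=-h$ on the segment $[Px_n,Px_n+h/K]$, then $z_n=x_n+a_n(\varepsilon\nu+h)\in\Pi$.*

*Proof.* The function $-\rho$ is nondecreasing and $K$-Lipschitz. Thus $I-T$ is an orthogonal sum of two $1/K$-cocoercive operators, and it is $1/K$-cocoercive. It follows that $T$ is pseudocontractive and that $T=\frac K2S-(\frac K2-1)I$ with $S$ nonexpansive. As $K\ge2$, the operator $T$ is $(K-1)$-Lipschitz. On $\Pi$ we have $\rho(\langle\nu,x\rangle)=\varepsilon$, which completes (i). Part (ii) is immediate.

In (iii), the inner point of Step 1 is $w=x_n+\beta_n(\varepsilon\nu+h)$. It lies in $\Pi$, and $F(Pw)=-h$. Hence $Tw=x_n+(1+\beta_n)(\varepsilon\nu+h)$, which gives the formula for $z_n$. By (7), $z_n\in\Pi$. □

**Theorem 3.4.** *Let the parameters be admissible and constant. For small $\varepsilon$, there is an instance in $\mathbb R^2$ on which Algorithm 3.1 is $\varepsilon$-stalled until time $10^{-5}(KR/\varepsilon)^4$.*

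*Proof.* Take $V=\{0\}$ and $F=0$, use coordinates relative to $e,e'$, and drop the indices of $a_n,\gamma_n,\tau_n$.

We first construct an orbit of (2). Define points $X_n$ and displacements $G_n$ by
$$G_0=\dots=G_3=(\tfrac{85}8,1),\qquad G_4=(6,1),\qquad X_n=\tfrac n2G_0\quad(0\le n\le4).$$
For $n\ge5$, set $b_5=24$, $d_n=32/b_n$, $b_{n+1}=b_n+d_n$, and
$$X_n=(b_n,4(-1)^{n+1}),\qquad G_n=(\Gamma_n,(-1)^n),\qquad\Gamma_n=d_n+\sqrt{d_n^2+15}.$$
For $n\le4$ too, let $b_n$ and $\Gamma_n$ denote the first coordinates of $X_n$ and $G_n$. Since $\Gamma_5<6$, the sequence $\{\Gamma_n\}$ is nonincreasing, and its terms exceed $\sqrt{15}$.

We claim that, if $x_n=X_n$ and $g_n=G_n$ in (6), then $P_{C_n\cap Q_n}[0]=X_{n+1}$. For $n\le4$, the point $X_{n+1}$ is a positive multiple of $G_n$, belongs to $Q_n$, and lies on the boundary of $C_n$. For $n=4$, the last assertion reads $\langle(6,1),(\frac{11}4,2)\rangle=\frac{37}2$. For $n\ge5$,
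$$\langle X_n,X_{n+1}-X_n\rangle=b_nd_n-32=0,\qquad\langle G_n,X_{n+1}-X_n\rangle=\Gamma_nd_n+8=\tfrac12\|G_n\|^2,$$
and
$$X_{n+1}=\theta_nX_n+4(1+\theta_n)G_n,\qquad\theta_n=\frac{b_n+d_n-4\Gamma_n}{b_n+4\Gamma_n}>0.$$
Lemma 2.3 proves the claim. The claim remains true after multiplying all $X_n,G_n$ by one positive number.

We need two further properties. First, $b_{n+1}^2\le b_n^2+66$ for $n\ge5$. Together with the initial values, this gives
$$b_n^2\le120n,\qquad n\ge0. \tag{8}$$
Second, $b_n+\Gamma_n$ is strictly increasing. This is clear up to $n=3$, and the values at $n=3,4,5$ satisfy $\frac{425}{16}<\frac{109}4<24+\Gamma_5$. For $n\ge5$, it follows because the function $b\mapsto b+32/b+\sqrt{(32/b)^2+15}$ has derivative at least $1-64/b^2>0$ on $[24,\infty)$.

We now choose $\varphi$ so that the algorithm follows this orbit. Put
$$N=\lfloor10^{-5}(KR/\varepsilon)^4\rfloor,\quad q=\gamma/\sqrt{15},\quad\eta=a\varepsilon\cos\psi,\quad U_n=q(b_n+\Gamma_n),\quad U_{-1}=-\infty.$$
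Since $q=O(\varepsilon^2)$, we have $\eta\ge q$ for small $\varepsilon$. Let $\tau\varphi(b,s)=\chi_1(b)+\chi_2(s)$, where $\chi_1,\chi_2$ are continuous and
$$\chi_1'=\begin{cases}\gamma-q\Gamma_n&\text{on }(U_{n-1},U_n),\ 0\le n\le N,\\0&\text{on }(U_N,\infty),\end{cases}\qquad\chi_2'=\begin{cases}0&\text{on }(-\infty,-4q),\\\eta-q&\text{on }(-4q,3q),\\\eta+q&\text{on }(3q,\infty).\end{cases}$$
Both derivatives are nondecreasing, so $\varphi$ is convex.

For $n\le N$, (7) and (8) give $(qb_n)^2\le18\delta^2N\le R^2/64$. Thus both $qX_n$ and $q(X_n+G_n)$ have inner product with $\nu$ at most $\varepsilon/K+O(\varepsilon^2)\le3\varepsilon/(2K)$.

Suppose that $x_n=qX_n$ with $n\le N$. Lemma 3.3 gives $z_n=x_n+(\gamma,\eta)\in\Pi$. When the second coordinate of $G_n$ is $1$, that of $X_n+G_n$ lies in $[-3,3]$. When it is $-1$, that of $X_n+G_n$ equals $3$. In both cases
$$z_n-q(X_n+G_n)=(\gamma,\eta)-qG_n\in\tau\,\partial\varphi\big(q(X_n+G_n)\big).$$
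Hence $y_n=u_n=q(X_n+G_n)$, and the claim gives $x_{n+1}=qX_{n+1}$. By induction, the run is $\varepsilon$-stalled until time $N$.

Finally, let $p=(3R/4,-4q)$. For small $\varepsilon$, this point minimizes $\varphi$, has norm at most $R$, and satisfies $\langle\nu,p\rangle\ge6\varepsilon/K-4q\ge4\varepsilon/K$. Thus $p\in\Omega$, and we have an instance. □

The next two examples have a common beginning, in which the iterates travel along $\mathbb Re$. Put
$$\underline\gamma=\inf_n\gamma_n,\qquad\Lambda=K\underline\gamma/32,\qquad t_0=0,\qquad t_{n+1}=t_n+\tfrac12(\gamma_n+a_n\Lambda\cos\psi).$$
Let $n_0$ be the first index with $t_{n_0}\ge R/16$, and let $B=t_{n_0}$. For small $\varepsilon$, we have $B\le R/15$ and $\cos\psi\ge1/2$.

**Lemma 3.5.** *Let $\varepsilon$ be small. Let $\mathcal G\subset V\times V$ contain a pair $(v_*,0)$ with $\|v_*\|\le R/2$. Suppose that all $(v,h),(v',h')\in\mathcal G$ satisfy*
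$$\|h\|\le\Lambda,\qquad\langle h,v\rangle\le0,\qquad\langle h-h',v'-v\rangle\ge\Lambda\underline\gamma/4\ \text{ if }h\ne h'. \tag{9}$$
*Then there is an instance with the following properties.*

*(i) For $n\le n_0$ we have $x_n=t_ne$, and for $n<n_0$ we have $C_n=\{x:\langle x,e\rangle\ge t_{n+1}\}$.*

*(ii) If $x_n=be+v$ with $B\le b\le R/8$ and $(v,h)\in\mathcal G$, then Steps 1 and 2 give $g_n=\gamma_ne+a_nh$.*

*For $n<n_0$, and in case (ii), the points $x_n,z_n,y_n,u_n$ lie in $\Pi$.*

*Proof.* Let $\nu'=(\cos\psi)e-(\sin\psi)e'\in\nu^\perp$. Consider pairs $(x,h)$ of two kinds:
$$(t_ne,\Lambda\nu')\ \text{ with }n<n_0;\qquad(be+v,h)\ \text{ with }b\ge B,\ (v,h)\in\mathcal G.$$
Any two of them with $h\ne h'$ satisfy
$$\langle h-h',x'-x\rangle\ge\Lambda\underline\gamma/4=8\Lambda^2/K.$$
For two pairs of the second kind this is (9). For one pair of each kind, the left side equals $\Lambda(b'-t_n)\cos\psi-\langle h',v'\rangle$, and $b'-t_n\ge\underline\gamma/2$.

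Consequently, for $w\in[Px,Px+h/K]$ and $w'\in[Px',Px'+h'/K]$ with $h\neq h'$,
$$\langle h-h',w'-w\rangle\ge\frac{8\Lambda^2}K-2\Lambda\cdot\frac{2\Lambda}K\ge\frac{\|h-h'\|^2}K.$$
So the rule $F=-h$ on $[Px,Px+h/K]$ defines a single-valued $1/K$-cocoercive operator. Extend it to $\nu^\perp$ by Lemma 2.4, and take $T$ from Lemma 3.3. Let
$$\varphi(x)=\underline\tau^{-1}(\varepsilon+\Lambda)|\langle x,e'\rangle|.$$
The point $p=\frac R2e+v_*$ minimizes $\varphi$, is fixed by $T$, and has norm at most $R$.

Let $(x_n,h)$ be a pair of either kind with $\langle x_n,e\rangle\le R/8$. Lemma 3.3 gives $z_n=x_n+a_n(\varepsilon\nu+h)\in\Pi$. Since $|\langle z_n,e'\rangle|\le\varepsilon+\Lambda$, Step 2 deletes the $e'$-coordinate of $z_n$. Thus $g_n=2(t_{n+1}-t_n)e$ for the first kind, and $g_n=\gamma_ne+a_nh$ for the second. This proves (ii), and (i) follows by induction. Finally, $x_n$ and $y_n=u_n$ are orthogonal to $e'$ and have $e$-coordinate at most $3R/8$, so they lie in $\Pi$. □

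**Theorem 3.6.** *Let the parameter sequences be admissible. For small $\varepsilon$, there is a finite-dimensional instance on which Algorithm 3.1 is $\varepsilon$-stalled until time $10^{-9}(\underline\alpha/\overline\alpha)^2(KR/\varepsilon)^4$.*

*Proof.* Put $\sigma=192\,\delta\,\overline\alpha/\underline\alpha$ and $m=\lfloor R^2/(300\sigma^2)\rfloor$. By (7), $m$ exceeds the stated time for small $\varepsilon$. Also,
$$\sigma\ge128\,\delta\,\gamma_n/\underline\gamma,\qquad n\ge0. \tag{10}$$
Let $V$ have an orthonormal basis $e_1,\dots,e_{m+1}$. Define $X_k=b_ke+v_k$ by
$$v_0=0,\qquad b_0=b_1=B,\qquad v_k=\sigma e_k,\qquad b_{k+1}=b_k+\sigma^2/b_k\quad(k\ge1).$$
For small $\varepsilon$ we have $4\sigma\le B$. Hence $B^2\le b_k^2\le B^2+3\sigma^2k\le R^2/64$ for $k\le m$.

Fix $k\le m$, and put $n=n_0+k$ and $\Delta=X_{k+1}-X_k$. Then $\Delta\perp X_k$ and $\sigma\le\|\Delta\|\le2\sigma$. For $\|\Delta\|/\|X_k\|\le\zeta\le1/2$, let
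$$g=\omega(\Delta+\zeta X_k),\qquad\omega=\frac{2\|\Delta\|^2}{\|\Delta\|^2+\zeta^2\|X_k\|^2}.$$
These satisfy
$$\langle g,\Delta\rangle=\tfrac12\|g\|^2=\omega\|\Delta\|^2,\qquad X_{k+1}=(1-\zeta)X_k+g/\omega.$$
By Lemma 2.3, if $x_n=X_k$ and $g_n=g$, then $x_{n+1}=X_{k+1}$.

We choose $\zeta$ so that $\langle g,e\rangle=\gamma_n$. On the whole interval,
$$\|g\|\ge\langle g,e\rangle\ge\omega\zeta b_k\ge\omega\zeta\|X_k\|/\sqrt2\ge\|g\|/2. \tag{11}$$
At the left endpoint $\|g\|=\sqrt2\|\Delta\|$, so $\langle g,e\rangle\ge\sigma/\sqrt2>\gamma_n$. At the right endpoint $\|g\|\le16\sigma^2/B=O(\varepsilon^4)$, which is less than $\underline\gamma$ for small $\varepsilon$. The required $\zeta$ exists by continuity.

For this $\zeta$, (11) gives $\gamma_n\le\|g\|\le2\gamma_n$, so $\gamma_n^2/8\le\omega\sigma^2\le2\gamma_n^2$. We may therefore write $g=\gamma_ne+a_nh_k$, where
$$h_k=\frac{\lambda_k}{\sigma^2}(v_{k+1}-\theta_kv_k),\qquad\theta_k=1-\zeta\in[\tfrac12,1],\qquad\frac{K\delta\gamma_n}8\le\lambda_k=\frac{\omega\sigma^2}{a_n}\le2K\delta\gamma_n.$$

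Let $\mathcal G$ consist of the pairs $(v_k,h_k)$ for $0\le k\le m$, together with $(v_*,0)$, where $v_*=v_1/2$. By (10), $\|h_k\|\le2\lambda_k/\sigma\le\Lambda$. Clearly $\langle h_k,v_k\rangle\le0$. For $l\ne k$,
$$\langle h_k,v_l-v_k\rangle=\frac{\lambda_k}{\sigma^2}\big(\langle v_{k+1},v_l\rangle+\theta_k\|v_k\|^2\big).$$
This is nonnegative, and it is at least $\lambda_k/2$ when $k\ge1$. Also $\langle h_k,v_*-v_k\rangle\ge\lambda_k/4$ for every $k$. Since $\lambda_k\ge4\Lambda\delta\ge\Lambda\underline\gamma$, condition (9) holds.

Apply Lemma 3.5. By induction, $x_{n_0+k}=X_k$ for $k\le m$, and the run is $\varepsilon$-stalled until time $n_0+m$. □

Algorithm 3.1 compresses all earlier cuts into $Q_n$. The following version keeps them, but its worst-case order is the same.

**Algorithm 3.7.** Proceed as in Algorithm 3.1, but in Step 3 set $x_{n+1}=P_{C_0\cap\dots\cap C_n}[x_0]$.

**Theorem 3.8.** *Theorem 3.2 holds for Algorithm 3.7. If the parameters are admissible and constant, then for small $\varepsilon$ there is an instance of dimension $O(\varepsilon^{-2})$ on which Algorithm 3.7 is $\varepsilon$-stalled until time $10^{-8}(KR/\varepsilon)^4$.*

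*Proof.* Since $C_0\cap\dots\cap C_{n-1}\subset Q_n$, the proof of Theorem 3.2 applies unchanged. Lemma 3.5 also applies, because the cuts in its part (i) are nested. Put
$$q=a\Lambda=\frac{\gamma^2}{32\delta},\quad d=\frac{\gamma^2+q^2}2,\quad\sigma=\frac dq,\quad\ell=\frac d{2\gamma}+\frac\gamma2,\quad m=\Big\lfloor\frac{Rq}{16\sigma\gamma}\Big\rfloor,\quad J=\Big\lfloor\frac R{20\gamma}\Big\rfloor.$$
By (7), $q<\gamma$. Hence $d\le\gamma^2$, $\sigma\ge\gamma$ and $d/\gamma\le\ell\le\gamma$. Both $m$ and $J$ have order $\varepsilon^{-2}$.

Let $V$ have an orthonormal basis $e_1,\dots,e_m$. Define
$$v_k=\sigma(e_1+\dots+e_k)\quad(0\le k\le m),\qquad v_{m+1}=v_m/2,$$
$$h_k=\Lambda e_{k+1}\quad(0\le k<m),\qquad h_m=-\Lambda e_1,\qquad h_{m+1}=0.$$
Up to scaling, these are displacements of the signed cyclic shift that Park and Ryu [9] used in their lower bound for a single nonexpansive operator.

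We have $\langle h_k,v_l-v_k\rangle\ge0$ for all $k,l$, and this quantity is at least $\Lambda\sigma/2$ when $k<l$. Also $\langle h_k,v_k\rangle\le0$ and $\|v_{m+1}\|^2\le R\gamma/64$. So Lemma 3.5 applies to the pairs $(v_k,h_k)$, with $v_*=v_{m+1}$.

Let $B_j=B+j\ell$, and note that $B_J\le R/8$. We claim that, from time $n_0$, the run passes through $J$ rounds of $m+2$ iterates each. Round $j$, for $0\le j<J$, consists of
$$X_{j,k}=B_je+v_k\quad(0\le k\le m),\qquad X_{j,m+1}=\Big(B_j+\frac d{2\gamma}\Big)e+v_{m+1}.$$
The displacement at $X_{j,k}$ is $G_k=\gamma e+ah_k$. In the coordinates $t=\langle x,e\rangle-B_j$ and $s_i=\langle x,e_i\rangle$, the cuts of round $j$ are, in order,
$$\gamma t+qs_{k+1}\ge d\quad(0\le k<m),\qquad\gamma t\ge qs_1,\qquad t\ge\ell. \tag{12}$$
The last cut before the round is $t\ge0$. Since $\gamma\ell\ge d=q\sigma$, every point with $t\ge\ell$ and $0\le s_i\le\sigma$ satisfies all of (12). Thus each proposed iterate satisfies all cuts made before its own round. It remains to apply Lemma 2.3 in three cases.

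For $1\le k\le m$, the point $X_{j,k}$ satisfies the cut $t\ge0$ and the first $k$ cuts in (12) with equality. Moreover,
$$X_{j,k}=\frac\sigma q\sum_{i<k}G_i+\Big(B_j-\frac{k\sigma\gamma}q\Big)e,$$
and the last coefficient is nonnegative by the choice of $m$.

The point $X_{j,m+1}$ satisfies the first $m+1$ cuts in (12) with equality. It equals $\frac\sigma{2q}\sum_{i<m}G_i$ plus a nonnegative multiple of $e=(G_0+G_m)/(2\gamma)$.

The point $X_{j+1,0}=B_{j+1}e$ satisfies all of (12), the last cut with equality, and it is a positive multiple of $G_{m+1}$.

This proves the claim by induction. The run is therefore $\varepsilon$-stalled until time $mJ$. Finally, $\sigma\le\gamma^2/q$ and (7) give, as $\varepsilon\to0$,
$$mJ\ge(1-o(1))\frac{R^2q^2}{320\gamma^4}=\frac{1-o(1)}{320\cdot1024\cdot64}\Big(\frac{KR}\varepsilon\Big)^4.$$
For small $\varepsilon$ this exceeds $10^{-8}(KR/\varepsilon)^4$. □

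For a natural choice of parameters, the bounds also match in $L$ and $R$.

**Corollary 3.9.** *Let $\alpha_n=1/(4K)$, $\beta_n=1/(3K)$ and $\tau_n=1/(4\max\{\mu_1,\mu_2\})$. For small $\varepsilon$, each of Algorithms 3.1 and 3.7 satisfies*
$$10^{-8}\Big(\frac{(L+1)R}\varepsilon\Big)^4\le\sup N(\varepsilon)\le10^4\Big(\frac{(L+1)R}\varepsilon\Big)^4,$$
*where the supremum runs over all instances. The lower bound holds for all other admissible constant parameters too.*

*Proof.* Here $1-2\beta_n-L^2\beta_n^2\ge5/9$, so $\kappa\ge1/(22K^2)$. Apply Theorems 3.2, 3.4 and 3.8. □

The loss arises because $C_n$ discards the term $D_n$ in (4). Cuts that retain such a term were used for a single operator by Marino and Xu [6] and by Zhou [15]. In the present setting they change the order of complexity.

**Algorithm 3.10.** Proceed as in Algorithm 3.1, with $C_n$ replaced by $\{x\in C:\|u_n-x\|^2\le\|x_n-x\|^2-D_n\}$.

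**Proposition 3.11.** *For admissible parameters and every instance, the following hold.*

*(i) Algorithm 3.10 satisfies $N(\varepsilon)\le R^2/(\kappa\varepsilon^2)$, and $x_n\to P_\Omega[x_0]$ strongly.*

*(ii) The same bound on $N(\varepsilon)$ holds if Step 3 of Algorithm 3.1 sets $x_{n+1}=u_n$.*

*(iii) If $f=0$ or $T=I$, then Algorithm 3.1 satisfies $N(\varepsilon)=O(R^2/\varepsilon^2)$, with a constant depending only on $L,\mu_1,\mu_2$ and the parameters.*

*Proof.* (i) The new set $C_n$ is closed and convex, and it contains $\Omega$ by (4). So (5) still holds. Since $x_{n+1}\in C_n$, we have $D_n\le\|x_{n+1}-x_n\|^2$, and hence $\kappa\sum_nr_n^2\le R^2$. In particular, $\|x_n-Tx_n\|$, $\|z_n-y_n\|$ and $\|z_n-x_n\|$ tend to zero, while $\|x_n-x_0\|\le\operatorname{dist}(x_0,\Omega)$. These are the facts from which strong convergence is deduced in [14, (39)–(41)].

(ii) Sum (4) over $n$ with $p=P_\Omega[x_0]$.

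(iii) If $f=0$, then $y_n=u_n=z_n$ and $\|x_n-u_n\|\ge\alpha_n(1-L\beta_n)r_n$. If $T=I$, then $z_n=x_n$. The optimality conditions of Step 2, together with (A5), give
$$\|y_n-u_n\|^2\le\tau_n\big[f(x_n,u_n)-f(x_n,y_n)-f(y_n,u_n)\big]\le\tau_n\mu_1r_n^2+\tau_n\mu_2\|y_n-u_n\|^2.$$
Thus $\|x_n-u_n\|\ge(1-\xi)r_n$, where $\xi^2=\overline\tau\mu_1/(1-\overline\tau\mu_2)<1$. In both cases (3) gives the result. □

**Remark 3.12.** Reversing the two steps does not remove the lower bound. Consider the special case of the method of [13] in which the extragradient step takes $x_n$ to $z_n$, and (2) is applied with $u_n=(1-a)z_n+aTz_n$, for constant $a\in(0,1)$ and $\tau$. Use the construction of Theorem 3.4 with $L=1$ and $\gamma=a\varepsilon\sin\psi$, and replace $\varphi$ by $\varphi(\cdot+a\varepsilon\nu)$ and $p$ by $p-a\varepsilon\nu$. For small $\varepsilon$, the same points $x_n,u_n$ result as long as $qb_n\le R/8$. By (8), one may take $N=\lfloor R^4/(8192\,\varepsilon^4)\rfloor$.

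**Remark 3.13.** These are worst-case bounds, and the instance varies with $\varepsilon$. For a fixed instance, Theorem 3.2 gives $\min_{k\le n}r_k=o(n^{-1/4})$.
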